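# Dykstra's algorithm along an irregular token path: the exact exponent for every number of agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a quadratic regularizer, the token method StochaLM is Dykstra's algorithm for a sum of convex functions. We determine how its behaviour depends on the lengths of the token's tours of the network. For $n\ge3$ agents the answer is governed by $\beta_n=1-1/q_{n-3}$, where $q_0=q_1=2$ and $q_\nu=q_{\nu-1}+2-q_{\nu-1}/q_{\nu-2}$. Let $T(t)\ge1$ be nondecreasing. The method solves every feasible problem in Hilbert space, along every path with mean tour length $O(T(t))$, if and only if $\sum_t1/(tT(t)^{\beta_n})$ diverges. No constraint qualification is assumed. If the series converges, Dykstra's projection algorithm can converge to the wrong point in an infinite-dimensional space. For $B$-Lipschitz costs and tours of at most $T$ rounds, the squared error after $t\ge T$ rounds is $O_n(B^2T^{2\beta_n}/t)$. This order is attained in Euclidean spaces of large dimension whenever $T^3\le t\le\exp(c_nT^{\beta_n})$.

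## 1. Introduction

Agents that hold private data can solve a joint optimization problem by circulating a single message, called a token. The token's route is often beyond their control. Links fail, agents sleep, and the token may linger in one part of the network. It is therefore important to know how much irregularity a method can tolerate.

We consider $n\ge3$ agents and the problem

$$\min_{x\in\mathcal H}\ F(x)\equiv\tfrac12\|x-z\|^2+\sum_{i=1}^nf_i(x),\tag{1}$$

where $\mathcal H$ is a real Hilbert space and $f_i$ is the closed convex cost of agent $i$. When the $f_i$ are indicator functions, (1) asks for the point nearest to $z$ in an intersection of convex sets.

Almeida and Xavier [1] proposed StochaLM, a token method with no global hyperparameters, for such problems in $\mathbb R^p$ with a general strongly convex regularizer. They observed that a token's path need not satisfy the assumptions of the classical analyses. They proved almost sure convergence for a Markov chain on a complete graph, under Slater's condition. We ask exactly what the method requires of the path.

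Cut the path into consecutive *tours*, each ending as soon as it has visited all $n$ agents. If $N(t)$ tours are complete after $t$ rounds, the *mean tour length* is $t/N(t)$.

**Original contributions.** Define

$$q_0=q_1=2,\qquad q_\nu=q_{\nu-1}+2-\frac{q_{\nu-1}}{q_{\nu-2}},\qquad \beta=\beta_n=1-\frac1{q_{n-3}}.\tag{2}$$

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $\beta_n$ | $1/2$ | $1/2$ | $2/3$ | $5/7$ | $10/13$ | $86/107$ |

Our first result is a necessary and sufficient condition for convergence. For nondecreasing $T\ge1$, StochaLM solves every feasible instance of (1), along every path with mean tour length $O(T(t))$, if and only if

$$\sum_{t\ge1}\frac1{t\,T(t)^{\beta_n}}=\infty\tag{3}$$

(Theorems 4.2 and 5.3). For example, six agents tolerate tours of length $(\log t)^\alpha$ exactly when $\alpha\le7/5$. The counterexample is infinite-dimensional and consists of $n-1$ subspaces and one compact convex set.

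Our second result shows that the same exponent gives the worst-case rate. For $B$-Lipschitz costs and tours of at most $T$ rounds, the squared error is $O_n(B^2T^{2\beta_n}/t)$ for $t\ge T$. For $T^3\le t\le\exp(c_nT^{\beta_n})$, this is sharp up to a factor depending only on $n$, in a dimension that grows with $t$ (Theorems 4.3 and 5.4).

We also obtain the exact convergence condition for block gradient descent with stepsize $1/L$ on $L$-smooth convex functions that are bounded below in Hilbert space (Corollary 5.5).

**Document structure.** Section 2 recalls the algorithm and Section 3 discusses earlier work. Section 4 proves the convergence results, Section 5 proves that they are sharp, and Section 6 concludes.

## 2. Algorithm

### 2.1 Centralized StochaLM

Agent $i$ keeps a continuous affine minorant $\hat f_i^{(t)}\le f_i$ with slope $g_i^{(t)}$. The initial minorants are arbitrary, and $x^{(0)}=z-\sum_ig_i^{(0)}$. In round $t$, agent $j=j(t)$ minimizes $F$ with all other agents' costs replaced by their minorants. Explicitly,

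$$x^{(t)}=\operatorname{prox}_{f_j}\big(x^{(t-1)}+g_j^{(t-1)}\big),\qquad g_j^{(t)}=g_j^{(t-1)}+x^{(t-1)}-x^{(t)}.\tag{4}$$

It then sets $x_j^{(t)}=x^{(t)}$ and $\hat f_j^{(t)}=f_j(x^{(t)})+\langle g_j^{(t)},\cdot-x^{(t)}\rangle$. The other agents change nothing. For indicator functions and zero initial minorants, this is Dykstra's projection algorithm.

### 2.2 Distributed StochaLM

The identity $x^{(t)}=z-\sum_ig_i^{(t)}$ holds in every round, so the token only needs to carry $x^{(t)}$. The sequence $j(1),j(2),\dots$ is its path. We assume no probabilistic model for this path.

### 2.3 Dual perspective

Replacing every $f_i$ in (1) by its minorant gives a function of the form $d_t+\frac12\|x-x^{(t)}\|^2$. We call $d_t$ the dual value. If $x^*$ solves (1), then

$$\tfrac12\|x^{(t)}-x^*\|^2\le F(x^*)-d_t.\tag{5}$$

Once all agents have been visited,

$$d_t=\tfrac12\|x^{(t)}-z\|^2+\sum_i\Big(f_i(x_i^{(t)})+\langle g_i^{(t)},x^{(t)}-x_i^{(t)}\rangle\Big).\tag{6}$$

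Let $s<t$, and let $\sigma$ be the largest value of $\|x^{(t)}-x_i^{(t)}\|$ among the agents visited in $(s,t]$. For these agents, $\hat f_i^{(s)}\le\hat f_i^{(t)}$ at the point $x_i^{(t)}$. Comparing the two models at $x^{(t)}$ gives

$$\tfrac12\|x^{(t)}-x^{(s)}\|^2\le d_t-d_s+\sigma\sum_i\|g_i^{(t)}-g_i^{(s)}\|.\tag{7}$$

For $s=t-1$ we have $\sigma=0$, so $\rho_t=\|x^{(t)}-x^{(t-1)}\|$ satisfies $\rho_t^2\le2(d_t-d_{t-1})$. We call $d_t-d_s$ the *gain* of the interval $(s,t]$. On an interval of length $\ell$ and gain $e$,

$$\sum_i\|g_i^{(t)}-g_i^{(s)}\|\le\sum_{s<u\le t}\rho_u\le\sqrt{2e\ell}.\tag{8}$$

## 3. Related work

### 3.1 Centralized dual coordinate ascent

Boyle and Dykstra [3] proved that the cyclic algorithm of [2] converges in Hilbert space without a constraint qualification. Han [4] and Gaffke and Mathar [5] identified it with dual coordinate ascent. Tseng [6] treated essentially cyclic orders, and Hundal and Deutsch [7] studied non-cyclic orders and infinite families of sets.

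Our proof of Theorem 4.2 follows the idea in [3] of balancing the growth of the multipliers against small steps along a subsequence. The recursion in Theorem 4.3 is also standard [8, 9]. The new input to both is Theorem 4.1. Using the triangle inequality in its place would give the exponent $1$ instead of $\beta_n$, and the rate $T^2/t$.

For subspaces, Dykstra's algorithm is a product of orthogonal projections. Such a product converges weakly to the correct point whenever every subspace recurs [10]. It converges in norm for quasi-periodic orders [11], but not for all orders [12, 13]. Sakai's proof [11] bounds squared displacement by the loss of squared norm, and Theorem 4.1 is an inequality of this kind. Our counterexample fails differently from those of [12, 13]: it converges in norm, to a wrong limit. Tseng [14] allowed growing cycles for successive projections without Dykstra's corrections.

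The general idea of building a convex problem around a prescribed trajectory appears in [15, 16]. We know of no earlier occurrence of the recurrence (2).

### 3.2 Distributed optimization

Methods driven by a Markov chain include incremental subgradient descent [17], Walkman [18], block coordinate descent [19] and variance-reduced gradient methods [20]. Their guarantees are expressed through mixing or hitting times. Pang [21] developed a deterministic asynchronous Dykstra splitting, with cycles of bounded length, that converges even when no dual solution exists. Our bounds hold path by path and allow unbounded tours.

## 4. Convergence results

**Assumption 1.** Each $f_i:\mathcal H\to\mathbb R\cup\{+\infty\}$ is closed and convex.

**Assumption 2.** $F$ is finite at some point.

Under these assumptions (1) has a unique solution $x^*$. The constants hidden in $\lesssim$ and $\asymp$ depend only on $n$.

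Induction in (2) gives $1\le q_\nu/q_{\nu-1}\le3/2$. For $\nu\ge2$ it also gives $1/2\le q_\nu-q_{\nu-1}\le1$.

We first bound how far a group of agents can move the iterate for a given gain.

**Theorem 4.1.** *If the interval $(s,t]$ has length $\ell$ and gain $e$, and involves at most $\nu+1$ agents, then*

$$\|x^{(t)}-x^{(s)}\|\lesssim e^{1/2}\ell^{1/2-1/q_\nu}.\tag{9}$$

*If it is a tour, then*

$$\max_i\|x^{(t)}-x_i^{(t)}\|\lesssim e^{1/2}\ell^{\beta-1/2}.\tag{10}$$

*Proof.* We may assume $e>0$. An immediate repeat visit changes nothing, which proves (9) for $\nu=0$.

For $\nu=1$, delete such repeats, so that the two agents alternate. The maps $I-\operatorname{prox}_{f_i}$ are nonexpansive, so (4) gives $\rho_{s+2}\ge\rho_{s+3}\ge\cdots\ge\rho_t$. Apply (7) on $(s+1,t]$, where $\sigma\le\rho_t$. It gives $\frac12\|x^{(t)}-x^{(s+1)}\|^2\le e+\sum_u\rho_u^2\le3e$, and (9) follows.

Let $\nu\ge2$, and write $q,q',q''$ for $q_\nu,q_{\nu-1},q_{\nu-2}$. Cut $(s,t]$ into pieces, each ending as soon as it has visited $\nu+1$ agents, and a remainder involving at most $\nu$ agents. Let piece $a$ have length $\ell_a$ and gain $e_a$. Without its last round it involves only $\nu$ agents. By induction, its displacement is $\lesssim e_a^{1/2}\ell_a^{1/2-1/q'}$. The same bound applies to the remainder.

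Let $\sigma_a$ be the quantity $\sigma$ of (7) for piece $a$. Consider any agent of the piece other than its final one. The rounds strictly between this agent's last visit and the final round omit two agents. Hence

$$\sigma_a\lesssim e_a^{1/2}\ell_a^{1/2-1/q''}.\tag{11}$$

Put $\theta=e^{1/2}\ell^{1/2-2/q}$. Let $u$ be the end of the last piece with $\sigma_a\le\theta$, or $u=s$ if there is none. By (7) and (8),

$$\|x^{(u)}-x^{(s)}\|^2\lesssim e\,\ell^{1-2/q}.$$

Suppose $J$ pieces follow $u$. Summing (11) over them and applying Hölder's inequality gives $J\theta\lesssim e^{1/2}\ell^{1/2-1/q''}J^{1/q''}$. The recurrence (2) is equivalent to

$$\frac2q-\frac1{q''}=\Big(1-\frac{q'}q\Big)\Big(1-\frac1{q''}\Big),$$

so $J\lesssim\ell^{1-q'/q}$. A second application of Hölder's inequality gives

$$\|x^{(t)}-x^{(u)}\|\lesssim e^{1/2}\ell^{1/2-1/q'}(J+1)^{1/q'}\lesssim e^{1/2}\ell^{1/2-1/q}.$$

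This proves (9). Inequality (10) is (11) with $\nu=n-1$. ∎

We can now prove that (3) suffices for convergence.

**Theorem 4.2.** *Suppose Assumptions 1–2 hold. Let $T\ge1$ be nondecreasing and satisfy (3). If the mean tour length is $O(T(t))$, then $d_t\to F(x^*)$ and $x^{(t)}\to x^*$ in norm.*

*Proof.* Let $e_r$ be the gain of $(2^r,2^{r+1}]$, and let $N_r$ count the tours contained in this interval. By (5), $\sum_re_r<\infty$.

Condition (3) gives $\sum_r(N(2^r)/2^r)^\beta=\infty$. Since $N(2^r)\le\sum_{j<r}(N_j+1)$ and $u\mapsto u^\beta$ is subadditive, it follows that

$$\sum_r(N_r/2^r)^\beta=\infty.\tag{12}$$

For $t\le2^{r+1}$, (8) gives $1+\sum_i\|g_i^{(t)}\|\le2^{r/2}\gamma_r$, where

$$\gamma_r=C2^{-r/2}+\sum_{j\le r}2^{(j-r)/2}\sqrt{2e_j}$$

and $C=1+\sum_i\|g_i^{(1)}\|$. The sequence $(\gamma_r)$ is square summable by Young's convolution inequality.

If $N_r\ge1$, one of these $N_r$ tours has length at most $2^{r+1}/N_r$ and gain at most $2e_r/N_r$. At its final round $t$, (10) gives

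$$\Big(1+\sum_i\|g_i^{(t)}\|\Big)\max_i\|x^{(t)}-x_i^{(t)}\|\lesssim\gamma_r\sqrt{e_r}\,(2^r/N_r)^\beta.$$

Since $\sum_r\gamma_r\sqrt{e_r}<\infty$, (12) forces the right side to zero along a subsequence.

The iterates are bounded by (5). Along a further subsequence, $x^{(t)}$ and all the $x_i^{(t)}$ therefore converge weakly to one point $\bar x$, and the inner products in (6) tend to zero. Weak lower semicontinuity gives $\lim d_t\ge F(\bar x)\ge F(x^*)$. Now apply (5). ∎

For an irreducible Markov chain, tour lengths have uniformly geometric conditional tails, so $t/N(t)=O(1)$ almost surely. Thus, for a quadratic regularizer, StochaLM converges almost surely on every connected network, without Slater's condition.

**Theorem 4.3.** *If the $f_i$ are convex and $B$-Lipschitz, and every tour has at most $T$ rounds, then $\|x^{(t)}-x^*\|^2\lesssim B^2T^{2\beta}/t$ for all $t\ge T$.*

*Proof.* All slopes have norm at most $B$, so $\|x^{(t)}-z\|\le nB$. Let $\Delta_a=F(x^*)-d_t$ at the end $t$ of tour $a$. By (6),

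$$\Delta_a\le F(x^{(t)})-d_t\le2B\sum_i\|x^{(t)}-x_i^{(t)}\|.$$

Together with (10), this gives $\Delta_1\le R$ and $\Delta_a^2\le R(\Delta_{a-1}-\Delta_a)$ for some $R\asymp B^2T^{2\beta-1}$. Induction yields $\Delta_a\le2R/a$. Take $a=\lfloor t/T\rfloor$ and use (5). ∎

## 5. Lower bounds

In our examples, agent $n$ supplies the gradient of a smooth convex function. Each of the other $b=n-1$ agents performs a gradient step in one block of coordinates. A waiting block can hold a large gradient, which we call its load. We keep the gain small by transferring most of this load to other blocks before the token arrives.

We first schedule the loads. We then show how to realize suitable vectors by a convex set, and finally build those vectors from the schedule.

### 5.1 A schedule of loads

Put $D_\nu(H)=H^{1-1/q_\nu}$. Put $L_\nu(H)=H^{1-2/q_\nu}$ for $\nu\ge2$, and $L_0=L_1=0$. If $\nu\ge2$ and $h\asymp H^{q_{\nu-1}/q_\nu}$, then (2) gives

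$$D_\nu(H)\,h/H\asymp D_{\nu-1}(h),\qquad L_\nu(H)\asymp D_{\nu-2}(h).\tag{13}$$

A *state* of $\nu$ blocks places them in positions $1,\dots,\nu$ and gives each block $i$ a load $w_i\ge0$ and a clock $\tau_i$. It is *at rest at scale $H$* if the block in position $j$ has load $L_j(H)$. Scales belong to $\{1,2,4,\dots\}$.

A *run* of rank $\nu$ and scale $H$ is a finite sequence of states of $\nu$ blocks. It leads from a given state at rest at scale $H$ to one at rest at a prescribed scale $H'\in\{H/2,H,2H\}$. It has a *progress* variable $\theta$ that increases from $0$ to $1$. We define runs recursively.

A run of rank $0$ or $1$ is a single *step* of scale $H$. In rank $1$, the step adds $H$ to the clock of its block.

For $\nu\ge2$, let $h$ be the largest power of two not exceeding $H^{q_{\nu-1}/q_\nu}$. Let $h_1,\dots,h_J$ start at $H$, halve down to $h$, take the value $h$ exactly $2H/h$ times, and double back up to $H$. Put $h_{J+1}=H'$. The run is the concatenation of the *parts* $R_1,X_1,R_2,\dots,X_{J-1},R_J$:

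- $R_j$ is a run of rank $\nu-1$, from scale $h_j$ to $h_{j+1}$, on the lowest $\nu-1$ positions. The top block is unchanged.
- $X_j$ is a run of rank $\nu-2$, from scale $h_{j+1}$ to itself, on the lowest $\nu-2$ positions. The two upper blocks keep their clocks and exchange positions. Their loads move affinely in the progress of $X_j$, to $L_\nu(H')$ for the new top block and to $L_{\nu-1}(h_{j+1})$ for the old one.

On each $R_j$ with $h_j=h$, the progress $\theta$ grows by $h/(2H)$ times the progress of $R_j$. It is constant on all other parts.

The *heavy block* of a state is the top block in $R_j$, or the more loaded of the two exchanged blocks in $X_j$. Its load is $\asymp L_\nu(H)$. Every block takes part in at least one of $R_j,R_{j+1}$. Induction on the rank gives the following facts.

- All loads are $\lesssim L_\nu(H)$, and every clock advances by $\asymp H$.
- The steps have scales at most $H$ and total scale $\asymp H$.
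- The first and last steps have scale $H$, and consecutive scales differ by a factor of at most two.

Given an infinite sequence with $h_{j+1}\in\{h_j,2h_j\}$, form $R_1,X_1,R_2,\dots$ in the same way with $\nu=b$. This time, omit the progress variable and let the top load during $R_j$ be $D_{b-2}(h_j)=h_j^\beta$. We call the result the *schedule*. Since $q_{b-1}\le2q_{b-2}$, we have $L_{b-1}(h_j)\le h_j^\beta$.

For a run $R$ of scale $H_R$ in which block $i$ takes part, let $I_{R,i}$ be the closed interval swept by its clock. Summing over all such runs in the schedule, define

$$\psi_i(\tau,\tau')=\sum_{R:\ \tau\in I_{R,i}}\frac{|[\tau,\tau']\cap I_{R,i}|^2}{H_R},$$

where $[\tau,\tau']$ is the interval between the two numbers. At most two runs of each rank contribute. Thus $\psi_i(\tau,\tau')\lesssim|\tau-\tau'|$. Also, $\psi_i$ does not decrease as $\tau'$ moves away from $\tau$.

For states $s,s'$, in either order, put

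$$S(s,s')=\sum_iw_i(s)\,\psi_i(\tau_i(s),\tau_i(s')).$$

Let $O(s,s')$ be the largest oscillation of a load between these states, and let $U(s,s')$ be the total scale of the steps between them. Let $m(s)$ be the scale of a step adjacent to $s$. Two states are *near* if they lie within six consecutive parts, and *far* otherwise.

**Lemma 5.1.** *In the schedule, a step of scale $m$ changes each load by $\lesssim\sqrt m$. Near states satisfy*

$$O(s,s')^2+U(s,s')\lesssim S(s,s')+m(s).\tag{14}$$

*Between far states, every clock changes by $\asymp U(s,s')$.*

*Proof.* Between far states there are at least two complete consecutive parts $R_j,R_{j+1}$. Every block takes part in one of each such pair, and adjacent parts have comparable scales. This proves the last assertion, both in the schedule and within any run.

Within a run of rank $\nu$ and scale $H$, restrict $S$ and $O$ to its blocks, and include the oscillation of $D_\nu(H)\theta$ in $O$. By (13), on any single part, the run's $O$ is $\lesssim$ that part's own $O$. The same holds in the schedule. Descending to a single step proves the first assertion.

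We prove (14) within runs by induction on the rank, together with the following statement.

$(*)$ If $s$ is a state and $e$ is either end state of the run, then each block $i$ of the run satisfies

$$w_i(e)H\lesssim S(s,e),\qquad\text{or}\qquad\tau_i(e)=\tau_i(s)\ \text{ and }\ w_i(e)\lesssim w_i(s).$$

Both statements are immediate in ranks $0$ and $1$. Let $\nu\ge2$.

*Near states.* The parts concerned have scales comparable to some $h'$. Put $\tilde w_i=\min\{w_i,L_{\nu-1}(h')\}$, and define $\tilde S\le S$ using these loads. In each part, the participating blocks have $\tilde w_i\asymp w_i$. The others have constant clocks and $\tilde w_i\asymp L_{\nu-1}(h')$. Hence $(*)$ for that part holds for all $\nu$ blocks, with $\tilde w$ and $\tilde S$ in place of $w$ and $S$.

If $s,s'$ lie in one part, use the induction hypothesis. Otherwise, let $e$ be the first junction of parts on the way from $s$ to $s'$. By $(*)$, each term of $\tilde S(e,s')$ is either $\lesssim$ the corresponding term of $\tilde S(s,s')$, or $\lesssim\tilde w_i(e)h'\lesssim\tilde S(s,e)$. Therefore

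$$\tilde S(e,s')\lesssim\tilde S(s,s').\tag{15}$$

Repeating the argument gives (15) at every junction between $s$ and $s'$. All these junctions have $m\asymp h'$. For the first one, the induction hypothesis gives

$$h'\lesssim U(s,e)+m(s)\lesssim\tilde S(s,s')+m(s).$$

Now apply the induction hypothesis to the at most six pieces between $s$ and $s'$, and add the results. This gives (14).

*Far states.* Here $U=U(s,s')\gtrsim h$. The heavy block at $s$, with the term of $\psi_i$ that belongs to the run itself, gives

$$S(s,s')\gtrsim L_\nu(H)U^2/H=\big(D_\nu(H)U/H\big)^2.$$

The progress changes by $\lesssim U/H$. By (13), all loads are $\lesssim D_{\nu-2}(h)\le D_{\nu-1}(h)\lesssim D_\nu(H)U/H$. Finally, $(D_\nu(H)U/H)^2\gtrsim UD_{\nu-1}(h)^2/h\ge U$. This gives (14).

*Statement $(*)$.* Let $e$ be the final state; the initial state is treated symmetrically. Suppose the heavy block at $s$ takes part in one of $R_{J-1},R_J$ that lies entirely after $s$. Then $S(s,e)\gtrsim L_\nu(H)H$, and the first alternative holds for every block.

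Otherwise, $s$ lies in $X_{J-1}$ or $R_J$, and its heavy block is the top block at $e$. That block satisfies the second alternative. For each other block, chain the truncated form of $(*)$ through these at most two parts, using (15). This completes the induction.

The argument for near states applies unchanged to the schedule. ∎

### 5.2 Realization by a convex set

Let $E=E_1\oplus\dots\oplus E_b$ be a Hilbert space with block projections $\Pi_i$. Consider a finite or infinite sequence of data, indexed by $k=0,1,\dots$. It consists of blocks $i_k\ne i_{k-1}$, positive integers $m_k\asymp m_{k-1}$, positive numbers $\delta_k\asymp\delta_{k-1}$, and vectors $Y_k,c_k\in E$.

Put $G_k=\delta_k\sqrt{m_k}$. Let $W_{kl}$ be the sum of $G_j^2$ over $j$ between $k$ and $l$, inclusive. Let $Q_k$ be the orthogonal projection onto the span of $Y_{k+1}-Y_k$ and $\Pi_{i_k}c_{k-1}$. We require the following, with constants independent of a parameter $A$.

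- **(H1)** $Y_{k+1}-Y_k\in E_{i_k}$, $\ \Pi_{i_k}c_k=0$, $\ \langle c_k,Y_k\rangle=1$, and $\|c_k-c_{k-1}\|\lesssim G_k\lesssim\|\Pi_{i_k}c_{k-1}\|$.
- **(H2)** $1-\langle c_k,Y_l\rangle\gtrsim A(\|c_k-c_l\|^2+W_{kl})$ for $l\notin\{k,k+1\}$.
- **(H3)** $\|Y_{k+1}-Y_k\|\lesssim Am_k\delta_k$ and $\delta_k\|Q_k(Y_l-Y_k)\|\lesssim AW_{kl}$.
- **(H4)** $\|Y_k\|\|c_k\|\lesssim A$, $\ \|c_k\|^3\lesssim G_k\lesssim\|c_k\|$, and $\|c_k\|^2+\sum_jG_j^2\lesssim1/A$.

**Lemma 5.2.** *If $A$ is a sufficiently large even integer, there is a compact convex set $K\subset E$ with the following property. Start from $y=Y_1$. In each phase $k\ge1$ for which $Y_{k+1}$ is defined, perform $M_k=A^3m_k$ updates $y\leftarrow y-\Pi_{i_k}P_Ky$, where $P_K$ is the projection onto $K$. Then, throughout phase $k$,*

$$\langle y-P_Ky,P_Ky\rangle\ge\tfrac12,\qquad\|P_Ky\|\lesssim\|c_k\|,\qquad\|y\|\lesssim\|Y_k\|+\|Y_{k+1}\|.$$

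*Proof.* We construct points $v_k=\mu_kc_k+\xi_k$ with

$$\tfrac12\le\mu_k\le2,\qquad\xi_k\in\operatorname{range}Q_k,\qquad\|\xi_k\|\lesssim\delta_k/A^2,$$

starting from $v_0=c_0$. We first run phase $k$ with the segment $[v_{k-1},v_k]$ in place of $K$, and arrange that it leads from $Y_k$ to $Y_{k+1}$. Write $\Phi_v(y)=\langle y,v\rangle-\frac12\|v\|^2$, so that

$$\langle y-x,v-x\rangle=\Phi_v(y)-\Phi_x(y)+\tfrac12\|v-x\|^2.\tag{16}$$

*One phase.* Put $\eta=\Pi_{i_k}v_{k-1}=\mu_{k-1}\Pi_{i_k}c_{k-1}$, so $\|\eta\|\asymp G_k$. For $\kappa\in[0,\kappa_0]$, where the constant $\kappa_0$ is chosen below, put

$$\xi=\frac{Y_k-Y_{k+1}-\kappa\eta}{M_k-\kappa}.$$

If $A\ge2\kappa_0$, then $\|\xi\|\lesssim\delta_k/A^2$, with a constant independent of $\kappa_0$.

Let $v=\mu c_k+\xi$ and $\Delta=v-v_{k-1}$, and choose $\mu$ so that $\langle Y_k-v_{k-1},\Delta\rangle=0$. By (H1), this equation reads

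$$(\mu-\mu_{k-1})(1-\langle v_{k-1},c_k\rangle)=\mu_{k-1}\langle v_{k-1},c_k-c_{k-1}\rangle+\langle Y_k-v_{k-1},\xi_{k-1}-\xi\rangle.$$

By (H4), $|\mu-\mu_{k-1}|\|c_k\|\lesssim G_k$. Hence $\|\Delta\|\asymp\|\eta-\xi\|\asymp G_k$, again with constants independent of $\kappa_0$. Fix $\kappa_0$ as a uniform upper bound for $\|\Delta\|^2/\|\eta-\xi\|^2$.

The projection of $y$ onto $[v_{k-1},v]$ is $v_{k-1}+\lambda\Delta$, where $\lambda$ is $\Lambda=\langle y-v_{k-1},\Delta\rangle/\|\Delta\|^2$ clipped to $[0,1]$. Initially $\Lambda=0$. An update subtracts $(1-\lambda)\eta+\lambda\xi$ from $y$ and adds

$$\frac{(1-\lambda)\|\eta-\xi\|^2+\langle\eta-\xi,\xi\rangle}{\|\Delta\|^2}$$

to $\Lambda$. By (H2),

$$\langle\eta,Y_k-Y_{k+1}\rangle=\mu_{k-1}(1-\langle c_{k-1},Y_{k+1}\rangle)\gtrsim AG_k^2.$$

Also $\|\xi\|^2\lesssim G_k^2/(AM_k)$. For large $A$ it follows that $\langle\eta-\xi,\xi\rangle\gtrsim AG_k^2/M_k$. Thus $\Lambda$ increases, and $\lambda=1$ after at most $M_k/2$ updates.

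Moreover, each update multiplies $1-\lambda$ by at most $1-1/\kappa_0$. The sum $\kappa'$ of $1-\lambda$ over the updates therefore lies in $[0,\kappa_0]$. It depends continuously on $\kappa$, so we can choose $\kappa$ with $\kappa'=\kappa$. This choice defines $v_k$.

The total displacement is now $-\kappa\eta-(M_k-\kappa)\xi=Y_{k+1}-Y_k$. After $j$ updates,

$$y=Y+d,\qquad Y=Y_k+\frac j{M_k}(Y_{k+1}-Y_k),\qquad d\in E_{i_k},\quad\|d\|\lesssim G_k.\tag{17}$$

*Control of $\mu_k$.* During phase $k$, $\Phi_{v_k}(y)$ varies by $O(G_k^2)$, because $\Pi_{i_k}v_k=\xi_k$. By (16), $\Phi_{v_k}(Y_k)=\Phi_{v_{k-1}}(Y_k)-\frac12\|\Delta\|^2$. Summing gives

$$\Phi_{v_l}(y)=\Phi_{v_k}(Y_{k+1})+O(W_{kl})\qquad\text{for $y$ in phase $l$}.\tag{18}$$

Write $\Phi_{v_k}(Y_{k+1})=\mu_k+\epsilon_k$, where $\epsilon_k=\langle\xi_k,Y_{k+1}\rangle-\frac12\|v_k\|^2$. By (H4), $|\epsilon_k|\lesssim1/A$ and $|\epsilon_k|\|c_k\|\lesssim G_k$. Comparison with index $0$ gives $\mu_k=1+O(1/A)$, which closes the induction.

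Equation (18) also gives $|\mu_k-\mu_l|\min\{\|c_k\|,\|c_l\|\}\lesssim\sqrt{W_{kl}}$. Consequently,

$$\|v_k-v_l\|^2\lesssim\|c_k-c_l\|^2+W_{kl}.\tag{19}$$

*The set $K$.* Let $K$ be the closed convex hull of the $v_k$. It is compact, since $v_k\to0$ in the infinite case. Let $y=Y+d$ be a point of phase $l$, and let $x$ be its projection onto $[v_{l-1},v_l]$. We must show that $\langle y-x,v_k-x\rangle\le0$ for every $k$. This is automatic for $k=l-1,l$.

For the other indices, note that $\Phi_x(y)\ge\Phi_{v_l}(y)$ and

$$\Phi_{v_k}(Y_{k+1})-\Phi_{v_k}(y)=\mu_k(1-\langle c_k,Y\rangle)-\mu_k\langle c_k-c_l,d\rangle+\langle\xi_k,Y_{k+1}-y\rangle.$$

The last term is $O(W_{kl})$ by (H3). Combining this with (16)–(19) gives

$$\langle y-x,v_k-x\rangle\le-\mu_k(1-\langle c_k,Y\rangle)+O\big(\|c_k-c_l\|^2+W_{kl}\big).$$

If $|k-l|\ge2$, then (H2) applies at both $Y_l$ and $Y_{l+1}$, and the right side is negative for large $A$.

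If $k=l+1$, the same conclusion holds in the first half of the phase, by (H2) at $Y_l$. In the second half, $x=v_l$ and $y$ moves along a straight segment. The expression $\langle y-v_l,v_{l+1}-v_l\rangle$ is affine on that segment, nonpositive at its start, and zero at its end.

Hence $x=P_Ky$. Finally, (18) gives $\langle y-x,x\rangle\ge\Phi_{v_l}(y)-\frac12\|x\|^2=1-O(1/A)$. The norm bounds follow from the construction and (17). ∎

### 5.3 Vectors from the schedule

Start a time counter $u$ and all clocks at $2^{r_0}$. Each step adds its scale to $u$. Call $[2^r,2^{r+1})$ *stage $r$*. Take scales $H_r$ with $H_{r+1}\in\{H_r,2H_r\}$. Use the schedule with $h_1=H_{r_0}$, and $h_{j+1}=H_r$ when $R_j$ starts in stage $r$. We need two versions.

- **Infinite version.** Put $\delta(2^r)=(2^rH_r^\beta)^{-1/2}$ for $r\ge r_0$, and interpolate linearly.
- **Finite version.** Use only the stage $r=r_0$, stop before $2^{r-5}$ units of time have elapsed, and take the constant $\delta=(A2^r)^{-1/2}$.

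In both versions we assume that $H_{r_0}$ is large and that, over the stages used,

$$r\le H_r^\beta,\qquad H_r^3\le2^r,\qquad A\sum_r2^r\delta(2^r)^2\le1.\tag{20}$$

In stage $r$ we abbreviate $H=H_r$, $L=H_r^\beta$ and $\delta=\delta(2^r)$. Every clock is $\asymp u$ by Lemma 5.1. Up to constants, these quantities are therefore the same for the time counter and for every clock.

For each block $i$ we define a curve $\Gamma_i(\tau)$ and vectors $V_i(\tau),Z_i(\tau)$ in a space $E_i$ with three families of orthonormal coordinates. Unspecified entries are zero.

1. Each run $R$ in which $i$ takes part has two coordinates. Let $\omega=|I_{R,i}\cap(-\infty,\tau]|$, and let $\delta_R$ be the value of $\delta(u)$ when $R$ starts. The entries of $\Gamma_i$ are $A\delta_R(\omega,\omega^2/H_R)$. For $\tau\in I_{R,i}$, the entries of $V_i$ are $(2\omega/H_R,-1)$.

2. Each half-open dyadic interval $I$ in stage $r$, of length $1\le h\le2^{r-5}$, has one coordinate. Put
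$$\pi_h=\frac1L+\min\Big\{\frac hH,\frac Hh\Big\},\qquad a_h=\sqrt{\pi_h+h/2^r},\qquad a'_h=\pi_h/a_h.$$
With $d=\operatorname{dist}(\tau,I)$, the entry of $\Gamma_i$ is $-A\delta a'_h(\min\{d,8h-d\})_+$. For $\tau\in I$, the entry of $V_i$ is $a_h$.

3. Each half-open dyadic interval $I$ in stage $r$, of length $2^{r-4}$, has one coordinate. The entry of $\Gamma_i$ is $(L\delta)^{-1}(1-\operatorname{dist}(\tau,I)/|I|)_+$. For $\tau\in I$, the entry of $Z_i$ is $L\delta$. In the finite version we keep only the first such interval, which contains all clock values.

By (20), $\sum_ha_h^2\lesssim1$. Also, $a'_h\le a_h$ and $ha'_h\le\sqrt{h2^r}/L+\sqrt{hH}$. At any $\tau$, boundedly many intervals of each length contribute. It follows that

$$\|V_i\|\lesssim1,\qquad\|Z_i\|\asymp L\delta,\qquad\|\Gamma_i'\|\lesssim A\delta,\qquad\|\Gamma_i\|\lesssim A/(L\delta).\tag{21}$$

For the last bound, the first two families contribute $\lesssim A\sqrt H$ and $\lesssim A\delta2^r/L$, respectively. Both are $\lesssim A/(L\delta)$ by (20).

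Every family contributes a nonnegative amount to $\langle V_i(\tau),\Gamma_i(\tau)-\Gamma_i(\tau')\rangle$, and likewise with $Z_i$ in place of $V_i$. The first family contributes $\asymp A\delta\,\psi_i(\tau,\tau')$.

Now divide the schedule into *phases*, the maximal groups of consecutive rank-$1$ steps. A rank-$2$ run alternates steps of ranks $1$ and $0$, and each run of higher rank begins and ends with a rank-$2$ run. Hence a phase has at most three steps. Only one clock advances in phase $k$, that of a block $i_k$ with zero load, and $i_k\ne i_{k-1}$.

Let $m_k$ be the total scale of phase $k$, let $s_k$ be its first state, and let $\delta_k$ be the value of $\delta(u)$ there. Put $\hat w_{i_k}=0$, and $\hat w_i=w_i(s_k)+\sqrt{m_k}$ for $i\ne i_k$. Then $\sum_i\hat w_i\asymp L$. Using the clocks at $s_k$, define

$$Y_k=\sum_i\Gamma_i(\tau_i),\qquad\tilde c_k=\sum_i\hat w_i\Big(\delta_kV_i(\tau_i)+\frac{Z_i(\tau_i)}{\sum_j\hat w_j}\Big),\qquad c_k=\frac{\tilde c_k}{\langle\tilde c_k,Y_k\rangle}.$$

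The last denominator lies between $1$ and $1+O(A\delta^2LH)$. By (20), it is bounded and $\|c_k-\tilde c_k\|\lesssim\delta$. We verify (H1)–(H4).

*Condition (H4).* We have $\|c_k\|\asymp L\delta$ and $\delta\lesssim G_k\lesssim\delta\sqrt H\le\delta L$. The condition follows from (20) and (21).

*Condition (H1).* Let $s_k,s_l$ be near. A block with the same clock at both states has the same vectors $V_i,Z_i$. Any other block has zero load somewhere between them, so both its loads are at most $O(s_k,s_l)$. Moreover, $L|\delta_k-\delta_l|\lesssim\delta LH/2^r\le\delta$. Therefore

$$\|c_k-c_l\|\lesssim\delta\big(O(s_k,s_l)+\sqrt{m_k}+\sqrt{m_l}\big).\tag{22}$$

Lemma 5.1 now gives $\|c_k-c_{k-1}\|\lesssim G_k$. The added load $\sqrt{m_{k-1}}$ and the first family give $\|\Pi_{i_k}c_{k-1}\|\gtrsim G_k$. The remaining statements hold by construction.

*Condition (H2).* First let $s_k,s_l$ be near, with $l\notin\{k,k+1\}$. One of the phases $k-1,k+1$ lies entirely between these states. Its block has $\hat w_i\ge1$ and $\psi_i\gtrsim m_k$. The first family thus gives

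$$1-\langle c_k,Y_l\rangle\gtrsim A\delta^2\big(S(s_k,s_l)+m_k\big).$$

Together with (14) and (22), this proves (H2).

Next let the states be far. The clock of the heavy block at $s_k$ changes by some $\Delta\tau\asymp U(s_k,s_l)\gtrsim H$. Let $r$ be the stage of this clock at $s_k$. If $\Delta\tau\ge2^{r-3}$, the third family gives $1-\langle c_k,Y_l\rangle\gtrsim1$, which suffices by (H4).

Otherwise, take the dyadic interval of length $h\in(\Delta\tau/4,\Delta\tau/2]$ containing the clock value at $s_k$. The clock value at $s_l$ is at a distance between $h$ and $4h$ from it. The second family gives

$$1-\langle c_k,Y_l\rangle\gtrsim A\delta^2Lh\pi_h\gtrsim A\delta^2\big(U(s_k,s_l)+L^2\big).$$

The two states have comparable times, so this also proves (H2).

*Condition (H3).* The first bound follows from (21). Let $u_k$ be the time at $s_k$. If $u_l\lesssim u_k$, then $\delta_k\lesssim\delta_j$ for all intermediate $j$, and summing the first bound gives the second. The coordinates on which $Y_{k+1}-Y_k$ or $c_{k-1}$ is nonzero all stop changing by time $O(u_k)$. After that time $Q_kY_l$ is constant, which covers the remaining $l$.

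All these constants are independent of $A$. We now fix $A$, depending only on $n$, large enough for Lemma 5.2 and for the round counts below.

### 5.4 The counterexamples

Take the set $K$ given by Lemma 5.2. In $\mathcal H=E\times\mathbb R$, define $z=(Y_1,0)$ and

$$C_i=(\ker\Pi_i)\times\mathbb R\quad(i<n),\qquad C_n=\operatorname{conv}\big((K\times\{\tfrac12\})\cup\{0\}\big).$$

The intersection contains $0$ and lies in $\{0\}\times\mathbb R$. Its nearest point to $z$ is therefore $x^*=0$. There is also a dual solution, given by $g_i^*=(\Pi_iY_1,0)$ for $i<n$ and $g_n^*=0$.

Run Dykstra's algorithm, visiting the pair $n,i_k$ exactly $M_k$ times in phase $k$. This path is a walk on a star graph. We claim that $z-\sum_{i<n}g_i=(y,0)$, where $y$ follows the iteration of Lemma 5.2.

Indeed, a visit to agent $n$ projects $(y,0)$ onto $C_n$. The result is $(P_Ky,\frac12)$. The projection inequality holds on $K\times\{\frac12\}$ by the definition of $P_K$, and at the origin because $\langle y-P_Ky,P_Ky\rangle\ge\frac14$. The next visit, to agent $i_k$, adds $(\Pi_{i_k}P_Ky,0)$ to $g_{i_k}$. This proves the claim.

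It follows that **every iterate $x^{(t)}$ with $t\ge1$ has last coordinate $\frac12$**.

Every block has a phase within any two consecutive parts $R_j,R_{j+1}$. Hence a tour starting in stage $r$ has $\lesssim A^3H_r$ rounds. A whole stage, or the whole finite version, takes $\gtrsim A^32^r$ rounds. By the choice of $A$, this is at least $2^{r+1}$.

**Theorem 5.3.** *Let $T\ge1$ be nondecreasing, and suppose the series in (3) converges. Then there are a point $z$, $n-1$ closed subspaces and a compact convex set in a separable Hilbert space, and a path on the star graph, with the following properties. A tour starting in round $t$ has length $O(T(t))$. Dykstra's algorithm converges in norm to a common point of the sets that is not the nearest one to $z$.*

*Proof.* Let $H_r$ be the largest power of two not exceeding $\min_{0\le j\le r}2^{(r-j)/4}T(2^j)$. Then $H_{r+1}\in\{H_r,2H_r\}$, $H_r\le T(2^r)$ and $H_r=O(2^{r/4})$. Moreover,

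$$\sum_rH_r^{-\beta}\lesssim\sum_jT(2^j)^{-\beta}<\infty.$$

Monotonicity then gives $r/H_r^\beta\to0$. Thus the infinite version satisfies (20) for large $r_0$.

A round $t$ in a stage $r>r_0$ satisfies $t\ge2^r$, so $H_r\le T(t)$. This gives the bound on the tours. Since $c_k\to0$, the iterates converge to $(0,\frac12)$. This point belongs to all the sets and differs from $x^*$. ∎

**Theorem 5.4.** *There is $c_n>0$ with the following property. Let $B>0$, $T\ge n$ and $T^3\le t\le\exp(c_nT^\beta)$. Then there are nonnegative $B$-Lipschitz convex costs on a Euclidean space, and a path whose tours have at most $T$ rounds, for which StochaLM with zero initial minorants satisfies*

$$\|x^{(t)}-x^*\|^2\ge c_nB^2T^{2\beta}/t.$$

*Proof.* If $c_n$ is small, the stated range is nonempty only for large $T$. Choose a scale $H\asymp T$ for which the tours constructed above have at most $T/2$ rounds. Choose $r$ with $t\le2^r<2t$. For small $c_n$, the finite version satisfies (20). It has finitely many coordinates and lasts at least $t$ rounds. Continue its path periodically afterwards.

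By Lemma 5.2 and (21), all slopes up to round $t$, and all the $g_i^*$, have norm at most some $B_0\lesssim\sqrt t/T^\beta$. Replace each indicator function by $B_0\operatorname{dist}(\cdot,C_i)$. Normal vectors of norm at most $B_0$ remain subgradients, so neither these iterates nor $x^*$ change. Thus

$$\|x^{(t)}-x^*\|^2\ge\tfrac14\gtrsim B_0^2T^{2\beta}/t.$$

To finish, multiply $z$, the sets and the coefficient $B_0$ by $B/B_0$. ∎

The convergence criterion also applies to block gradient descent. We normalize the smoothness constant to one.

**Corollary 5.5.** *Let $b\ge2$, and let $T\ge1$ be nondecreasing. Consider the updates $y\leftarrow y-\Pi_{j(t)}\nabla\Phi(y)$ on a Hilbert space with $b$ orthogonal blocks, where $\Phi$ is convex and bounded below and $\nabla\Phi$ is $1$-Lipschitz. The values $\Phi(y)$ tend to $\inf\Phi$, for every such problem and every order with mean tour length $O(T(t))$, if and only if (3) holds with $n=b+1$.*

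*Proof.* Let $z$ be the initial point. Take $f_n=\Phi^*-\frac12\|\cdot\|^2$, which is closed and convex, and let $f_i$ be the indicator of $\ker\Pi_i$ for $i<n$. Then $\operatorname{prox}_{f_n}=\nabla\Phi$, so a visit to $n$ followed by a visit to $i$ performs the update in block $i$. After a visit to $n$ we have $F(x^*)-d_t=\Phi(y)-\inf\Phi$. Theorem 4.2 gives sufficiency.

For necessity, use the set $K$ from the proof of Theorem 5.3, and put $\Phi=\max_{v\in K}\Phi_v$. Then $\nabla\Phi=P_K$ and $\min\Phi=\Phi(0)=0$. Lemma 5.2 gives $\Phi(y)\ge\frac12$ throughout. ∎

## 6. Conclusions

For a quadratic regularizer, the exponent $\beta_n$ determines both the growth of tour lengths that StochaLM tolerates in Hilbert space and its worst-case rate for Lipschitz costs in the range of Theorem 5.4. The recurrence reflects two facts. While one agent waits, the others can move the iterate. While a load passes between two agents, both must wait.

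Our example of convergence to a wrong point is infinite-dimensional, and the dimension in the rate lower bound grows with the horizon. The exact thresholds in a fixed dimension, and for non-quadratic regularizers, are not determined here.

## References

1. I. Almeida, J. Xavier. StochaLM: a Stochastic alternate Linearization Method for distributed optimization. arXiv:2004.11432.
2. R. L. Dykstra. An algorithm for restricted least squares regression. *J. Amer. Statist. Assoc.* 78 (1983).
3. J. P. Boyle, R. L. Dykstra. A method for finding projections onto the intersection of convex sets in Hilbert spaces. *Lecture Notes in Statistics* 37 (1986).
4. S.-P. Han. A successive projection method. *Math. Program.* 40 (1988).
5. N. Gaffke, R. Mathar. A cyclic projection algorithm via duality. *Metrika* 36 (1989).
6. P. Tseng. Dual coordinate ascent methods for non-strictly convex minimization. *Math. Program.* 59 (1993).
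7. H. Hundal, F. Deutsch. Two generalizations of Dykstra's cyclic projections algorithm. *Math. Program.* 77 (1997).
8. A. Beck, L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM J. Optim.* 23 (2013).
9. M. Hong, X. Wang, M. Razaviyayn, Z.-Q. Luo. Iteration complexity analysis of block coordinate descent methods. *Math. Program.* 163 (2017).
10. I. Amemiya, T. Ando. Convergence of random products of contractions in Hilbert space. *Acta Sci. Math. (Szeged)* 26 (1965).
11. M. Sakai. Strong convergence of infinite products of orthogonal projections in Hilbert space. *Appl. Anal.* 59 (1995).
12. E. Kopecká, V. Müller. A product of three projections. *Studia Math.* 223 (2014).
13. E. Kopecká, A. Paszkiewicz. Strange products of projections. arXiv:1508.05029.
14. P. Tseng. Successive projection under a quasi-cyclic order. Report LIDS-P-1938, MIT (1990).
15. A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161 (2017).
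16. J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* 195 (2022).
17. B. Johansson, M. Rabi, M. Johansson. A randomized incremental subgradient method for distributed optimization in networked systems. *SIAM J. Optim.* 20 (2010).
18. X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed, W. Yin. Walkman: a communication-efficient random-walk algorithm for decentralized optimization. *IEEE Trans. Signal Process.* 68 (2020).
19. T. Sun, Y. Sun, Y. Xu, W. Yin. Markov chain block coordinate descent. arXiv:1811.08990.
20. M. Even. Stochastic gradient descent under Markovian sampling schemes. arXiv:2302.14428.
21. C. H. J. Pang. Distributed deterministic asynchronous algorithms in time-varying graphs through Dykstra splitting. arXiv:1804.11223.
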